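\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{result}{Result}

\begin{document}

\title{\bf The optimal partition for the Sterrett group testing procedure: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $N$ individuals are positive independently with a common probability $p\in(0,1)$, that tests are error-free, and that the population is split into groups, each classified by the Sterrett procedure. Let $a$ be a group size that minimizes the expected number of tests per person. Malinovsky and Albert showed that the expected total is minimized by a partition into $\lfloor N/a\rfloor$ or $\lceil N/a\rceil$ groups whose sizes differ by at most one. We give a self-contained proof in two short steps. The first counts the extra tests caused by placing one more individual at the front of a group. The second compares the cost of a group with a straight line. The proof uses no closed-form expression, calculus, unimodality or exchange argument. It also shows that no other partition is optimal when $a$ is unique.
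\end{abstract}

\noindent{\it Keywords:} Convexity; coupling; optimal design; partition problem.

\section{Introduction}

A single test on pooled samples can clear many individuals at once. \cite{D1943} proposed this as a way to reduce the cost of screening for a rare disease, and \cite{S1957} refined the treatment of pools that test positive. To apply either method to a finite population, one must first decide how to divide the population into groups. This article concerns that decision for Sterrett's method.

We work in the binomial model. Each individual is positive with probability $p\in(0,1)$ and negative with probability $q=1-p$, independently of the others. A test on a set is positive exactly when the set contains a positive individual. Everyone must be classified.

\medskip
\noindent{\it Procedure $S$}\\
Test the whole group, and stop if the result is negative or the group has only one member. Otherwise, test the members one at a time, in order, until the first positive member is found. The last member is not tested if all the earlier ones are negative, since it must then be positive. Finally, start the procedure again on the members that follow the first positive one, if there are any.

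\medskip
\noindent{\it The partition problem}\\
Let $h(k)$ be the expected number of tests used by Procedure $S$ on a group of size $k$. A partition $P=\{n_1,\ldots,n_J\}$ of $N$ into positive integers has cost
\[
C(P)=h(n_1)+\cdots+h(n_J),
\]
and it is {\it optimal} if no partition of $N$, with any number of groups, costs less. For an infinite population one minimizes $h(k)/k$ instead.

\medskip
\noindent{\it Earlier work}\\
\cite{LS1972} conjectured, for the Dorfman procedure and its modified version, that an optimal partition is one of two partitions into nearly equal groups determined by the infinite population solution. \cite{G1985} proved this for the modified procedure. The version for Procedure $S$ is Result 5 of \cite{MA2019}, the source on which our account of those two papers relies. Its proof passes through a closed form for $h$, due to \cite{SG1959}, an analysis of derivatives and an exchange argument, and it refers to Gilstein for the last step. The later review by \cite{MA2021} cites the same proof, and we know of no simpler one. In related work, \cite{M2018} studied a partition problem of the same kind with group cost $q^{-k}$, \cite{M2019} computed the Sterrett cost for unequal probabilities, and \cite{CS2021} studied the location of the minimizer of $h(k)/k$.

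We give a direct proof of Result 5 of \cite{MA2019} for all $p\in(0,1)$ and all $N$. Section \ref{s:inf} finds the increments of $h$, and Section \ref{s:fin} presents the theorem. Section \ref{s:comp} compares the two proofs. The whole argument consists of Section \ref{s:inf} and Appendices \ref{a:1} and \ref{a:2}, and it relies on no cited result. Appendices \ref{a:3} and \ref{a:4} contain by-products.

\section{Optimality under an infinite population}
\label{s:inf}

\subsection{Expected number of tests}

All that we need to know about Procedure $S$ is the cost of one additional member.

\begin{result}
\label{r:inc}
For $p\in(0,1)$ we have $h(1)=1$ and
\begin{equation}
\label{e:inc}
h(k)-h(k-1)=p+(1-q^k),\qquad k\geq2 .
\end{equation}
\end{result}

The proof is in Appendix \ref{a:1}. Recurrence \eqref{e:inc} is known: \citet[Appendix A]{MA2019} obtain it by subtracting two longer recursions. Here it is read directly from the procedure.

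By \eqref{e:inc}, the increments of $h$ are strictly increasing. Hence, for any integer $m\geq1$, the line $\alpha+\beta k$ that agrees with $h$ at $m$ and $m+1$ satisfies
\begin{equation}
\label{e:line}
h(k)\geq\alpha+\beta k\quad\text{for } k=1,2,\ldots,\quad\text{with equality exactly for } k\in\{m,m+1\}.
\end{equation}
Indeed, the increments of $h$ are smaller than $\beta$ to the left of $m$ and larger than $\beta$ to the right of $m+1$.

\subsection{The optimal group size}

The increments of $h$ tend to $1+p$, so $h(k)/k\to1+p>h(1)$. Therefore $h(k)/k$ attains its minimum over the positive integers. Let $a$ be any minimizer. Summing $h(k)\geq k\,h(a)/a$ over the groups gives
\begin{equation}
\label{e:low}
C(P)\geq\frac Na\,h(a)\qquad\text{for every partition $P$ of $N$.}
\end{equation}

\section{Optimality under a finite population}
\label{s:fin}

For $1\leq r\leq N$, let $B_r$ be the partition of $N$ into $r$ groups whose sizes differ by at most one. With $m=\lfloor N/r\rfloor$, it has $N-rm$ groups of size $m+1$, and its other groups have size $m$.

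\begin{result}[Malinovsky and Albert]
\label{r:main}
Let $p\in(0,1)$ and $N\geq1$. Let $a$ be any positive integer minimizing $h(k)/k$, and put $s=\lfloor N/a\rfloor$. If $a$ divides $N$, then $B_s$ is optimal. Otherwise, at least one of $B_s$ and $B_{s+1}$ is optimal, where $B_s$ is omitted if $s=0$.
\end{result}

The proof is in Appendix \ref{a:2}. The divisible case is Result 3 of \cite{MA2019}, and the other case is their Result 5. Their design (i), which spreads the remainder $N-sa$ over $s$ groups, is $B_s$. Their design (ii), which opens one more group, is $B_{s+1}$.

The idea is to read the line in \eqref{e:line} as a charge of $\alpha$ per group and $\beta$ per person. We choose the line so that the charge is exact for a candidate $B_r$. It never overcharges any partition, and the total charge depends only on the number of groups. So only the sign of $\alpha$ matters, and \eqref{e:low} supplies it.

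For example, take $p=0.05$ and $N=13$, so that $a=7$ and $s=1$. The line through $h(6)$ and $h(7)$ has $\alpha\approx0.057>0$ and $\beta\approx0.352$. Every partition with at least two groups therefore costs at least $2\alpha+13\beta=C(B_2)\approx4.69$. The only other partition is $B_1$, which costs about $5.30$.

The same proof shows that the two candidates account for all optimal partitions, provided there is no tie in the infinite population problem.

\begin{result}
\label{r:uniq}
In the setting of Result \ref{r:main}, suppose that $a$ is the only minimizer of $h(k)/k$. Then every optimal partition is $B_s$ or $B_{s+1}$.
\end{result}

The proof is in Appendix \ref{a:3}. The hypothesis cannot be dropped. At the cut-off point $p_U=(3-\sqrt5)/2$ of \cite{U1960} we have $p=q^2$, so \eqref{e:inc} gives $h(2)=2$ and $h(k)>k$ for $k\geq3$. Both $1$ and $2$ are then minimizers. For $N=5$, the partition $\{2,1,1,1\}$ is optimal, although it is not a candidate for either choice of $a$.

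\section{A comparison with the earlier proof}
\label{s:comp}

The proof in \cite{MA2019} has four steps.
\begin{enumerate}
\item Conditioning on the position of the first positive member expresses $h(k)$ in terms of all the earlier values. Differencing and summing give a closed form (their Result 1).
\item The closed form is extended to real $x$, and two derivatives show that $h(x)/x$ has a unique minimum (their Result 2).
\item Convexity and repeated transfers between groups equalize the group sizes (their Result 4).
\item An argument of \citet[p.~389]{G1985}, which is cited without being reproduced, uses step 2 to reduce the number of groups to two possibilities.
\end{enumerate}
Appendix \ref{a:1} replaces step 1 by a comparison of two runs of the procedure on the same individuals. Step 2 is not needed. Steps 3 and 4 are replaced by summing the single inequality \eqref{e:line}.

Both tools are standard. Running a procedure on two overlapping samples is a coupling, and bounding a convex function by a supporting line is the usual proof of Jensen's inequality. The relevance of convexity to this problem was already recognized by \cite{LS1972} and \cite{MA2019}. Our contribution is to obtain convexity from the coupling and to let one line control both the sizes and the number of the groups.

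The statements in steps 1--3 play no role in our proof, but they follow quickly from Result \ref{r:inc}. We record them for completeness and prove them in Appendix \ref{a:4}.

\begin{result}[Sobel and Groll; Malinovsky and Albert]
\label{r:rest}
Let $p\in(0,1)$.
\begin{itemize}
\item[(i)] $h(k)=2k-(k-2)q-(1-q^{k+1})/p$ for every integer $k\geq1$.
\item[(ii)] If $p<p_U$ and $h$ is extended to real $x\geq1$ by the formula in (i), then the derivative of $h(x)/x$ has exactly one zero, and the absolute minimum is attained there.
\item[(iii)] For $1\leq J\leq N$, no partition of $N$ into $J$ groups costs less than $B_J$.
\end{itemize}
\end{result}

\section{Summary}

In the binomial model with error-free tests, the optimal partition theorem for Procedure $S$ rests on one fact: each additional member of a group costs more than the previous one. The argument of Appendix \ref{a:2} applies to any group cost that is convex on the positive integers and whose cost per person attains a minimum. It does not directly cover the two Dorfman procedures, because their costs are not convex for large groups.

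\appendix
\section*{Appendix}

\section{Proof of Result \ref{r:inc}}
\label{a:1}

\begin{proof}
A group of size one takes one test. For $k\geq2$, fix the statuses of individuals $1,\ldots,k$, and run Procedure $S$ once on $1,\ldots,k$ and once on $2,\ldots,k$. Let $T$ and $T'$ be the respective numbers of tests.
\begin{itemize}
\item If nobody is positive, then $T=T'=1$.
\item If individual 1 is positive, the first run tests the group, tests individual 1, and starts again on $2,\ldots,k$. Thus $T=T'+2$.
\item If individual 1 is negative and someone else is positive, both runs begin with a positive test. The first run spends one test on individual 1, after which the two runs coincide (for $k=2$, both stop). Thus $T=T'+1$.
\end{itemize}
In every case,
\[
T-T'=\mathbf 1\{\text{individual 1 is positive}\}+\mathbf 1\{\text{someone among $1,\ldots,k$ is positive}\}.
\]
Taking expectations gives \eqref{e:inc}.
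\end{proof}

\section{Proof of Result \ref{r:main}}
\label{a:2}

\begin{proof}
If $a$ divides $N$, then $B_s$ attains the bound \eqref{e:low}. Otherwise, $s<N/a<s+1$. Let $P$ be any partition of $N$, with $J$ groups. Put $r=s$ if $J\leq s$, and $r=s+1$ if $J>s$. Then $1\leq r\leq N$, and
\begin{equation}
\label{e:between}
J\leq r<N/a\qquad\text{or}\qquad N/a<r\leq J .
\end{equation}
It suffices to show that $C(P)\geq C(B_r)$.

Take the line \eqref{e:line} with $m=\lfloor N/r\rfloor$. Every group of $B_r$ has size $m$ or $m+1$, so summing over the groups gives
\[
C(B_r)=\alpha r+\beta N,\qquad C(P)\geq\alpha J+\beta N .
\]
Applying \eqref{e:low} to $B_r$, and then \eqref{e:line} at $k=a$, we get
\[
\alpha r+\beta N\;\geq\;\frac Na\,h(a)\;\geq\;\alpha\frac Na+\beta N .
\]
Thus $\alpha(r-N/a)\geq0$. By \eqref{e:between}, $J-r$ is a nonnegative multiple of $r-N/a$, and therefore
\begin{equation}
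\label{e:end}
C(P)-C(B_r)\;\geq\;\alpha(J-r)\;\geq\;0 .
\end{equation}
This proves the result.
\end{proof}

\section{Proof of Result \ref{r:uniq}}
\label{a:3}

\begin{proof}
Let $P$ be optimal. If $a$ divides $N$, then $P$ attains \eqref{e:low}. Each of its group sizes therefore minimizes $h(k)/k$, and $P=B_s$.

Otherwise, both inequalities in \eqref{e:end} are equalities. The first forces every group of $P$ to have size $m$ or $m+1$, by \eqref{e:line}. If $\alpha$ were zero, \eqref{e:line} would make both $m$ and $m+1$ minimizers of $h(k)/k$. So $\alpha\neq0$, and the second equality gives $J=r$. Hence $P=B_r$.
\end{proof}

\section{Proof of Result \ref{r:rest}}
\label{a:4}

\begin{proof}
(i) Summing \eqref{e:inc} gives $h(k)=1+(k-1)(2-q)-\sum_{j=2}^kq^j$. Now substitute $\sum_{j=2}^kq^j=(1-q^{k+1})/p-1-q$.

(ii) We have $h''(x)=q^{x+1}(\ln q)^2/p>0$. The derivative of $h(x)/x$ has the sign of
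\[
\varphi(x)=xh'(x)-h(x)=\frac{1-2pq+(x\ln q-1)q^{x+1}}{p},
\]
which is strictly increasing because $\varphi'(x)=xh''(x)>0$. By strict convexity, $\varphi(1)=h'(1)-1<h(2)-h(1)-1=p-q^2$, and this is negative for $p<p_U$. Also $\varphi(x)\to(1-2pq)/p>0$ as $x\to\infty$. So $\varphi$ has exactly one zero, where it changes sign from negative to positive.

(iii) Take \eqref{e:line} with $m=\lfloor N/J\rfloor$. Every partition into $J$ groups costs at least $\alpha J+\beta N=C(B_J)$.
\end{proof}

\end{document}
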